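\documentclass[11pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\vt}{\vartheta}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{On Necessary and Sufficient Conditions for Classical Asymptotics in
Stochastic Differential Equations with Random Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{MB16} studied $n$ independent, non-identical stochastic differential equations ($SDE$'s)
whose drifts are multiplied by Gaussian random effects. They proved that the maximum likelihood
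estimator ($MLE$) of the mean and variance of the effects is weakly consistent and asymptotically
normal. They require a compact parameter space, initial values and time horizons that converge
within compact sets, and an invertible limiting Fisher information.

We let the initial values, the horizons and the coefficients vary arbitrarily between
individuals. The parameter space may be any closed set on which the variance is bounded away from
zero. Let $V_i$ be the time integral of the squared ratio of the drift function to the diffusion
coefficient along the $i$-th path. We prove that the single condition
$\sum_iE\min(V_i,1)^2=\infty$ is necessary and sufficient for strong consistency of the $MLE$, for
its asymptotic normality, and for the existence of any consistent estimator. We also obtain a
Berry--Esseen bound of optimal order, with a constant that does not depend on the design.
\\[2mm]
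{\bf Keywords:} Asymptotic normality; Berry--Esseen bound; Maximum likelihood estimator;
Random effects; Stochastic differential equations; Strong consistency.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\citet{DGS13} and \citet{MB16} develop likelihood asymptotics for systems of mixed-effects
stochastic differential equations ($SDE$'s) of the type
\begin{equation}
dX_i(t)=\phi_i\,b_i(X_i(t))\,dt+\sigma_i(X_i(t))\,dW_i(t),\qquad X_i(0)=x^i,\quad i=1,\ldots,n.
\label{eq:sde}
\end{equation}
The path of individual $i$ is recorded on $[0,T_i]$. The standard Brownian motions $W_i$ and the
unobserved effects $\phi_i\sim N(\mu,\omega^2)$ are all independent, and
$\theta=(\mu,\omega^2)\in\Omega$ is to be estimated. We call the known sequence
$(x^i,T_i,b_i,\sigma_i)_{i\geq1}$ the \emph{design}. In both papers $b_i=b$ and $\sigma_i=\sigma$.
We keep their conditions for the existence of the likelihood, with no uniformity in $i$.
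\begin{itemize}
\item[(H1)] For each $i$:
\begin{enumerate}
\item[(i)] $b_i$ and $\sigma_i$ are $C^1$ functions of at most linear growth;
\item[(ii)] for every fixed value of $\phi_i$, the integral $V_i$ below is almost surely finite.
\end{enumerate}
\item[(H2)] $\Omega$ is a closed subset of $\R\times[0,\infty)$, and the true value
$\theta_0=(\mu_0,\omega_0^2)$ belongs to its interior $int(\Omega)$ in $\R^2$.
\end{itemize}
Put
\begin{equation}
U_i=\int_0^{T_i}\frac{b_i(X_i(t))}{\sigma_i^2(X_i(t))}\,dX_i(t),\qquad
V_i=\int_0^{T_i}\frac{b_i^2(X_i(t))}{\sigma_i^2(X_i(t))}\,dt .
\label{eq:UV}
\end{equation}
By \citet{DGS13}, the law of $X_i$ has density $\lambda(U_i,V_i,\theta)$ with respect to its law for
$\phi_i=0$, where
\begin{equation}
\lambda(u,v,\theta)=\int e^{\varphi u-\varphi^2v/2}\,N(\mu,\omega^2)(d\varphi)
=\frac1{\sqrt{1+\omega^2v}}\exp\left\{\frac{\omega^2u^2+2\mu u-\mu^2v}{2(1+\omega^2v)}\right\}.
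\label{eq:lik}
\end{equation}
If $V_i=0$, then $U_i=0$ and the density equals 1. If $V_i>0$, it is continuous in $\theta$ and
vanishes at infinity. Hence $\prod_{i\leq n}\lambda(U_i,V_i,\theta)$ attains its maximum over
$\Omega$. The $MLE$ $\hat\theta_n$ is any measurable global maximizer.

For identically distributed paths and compact $\Omega$, \citet{DGS13} prove weak consistency and
asymptotic normality, and \citet{MB16} add strong consistency. The main results of \citet{MB16},
their Theorems 7 and 8, concern the non-$iid$ set-up and rest on \citet{Hoadley71}. They give weak
consistency and asymptotic normality when $\Omega$ is compact, $(x^i,T_i)$ converges within a compact
set, $b^2/\sigma^2$ grows at most polynomially, and the limiting Fisher information is invertible.
\citet{MB16b,MB16c} extend this approach to covariates and to normal mixtures. \citet{GSD17} allow
multivariate diffusions and multivariate effects. In the non-$iid$ case they adapt the general
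sufficient conditions of Ibragimov and Has'minskii, and they point out how hard it is to reduce
conditions on the Fisher information to conditions on the design. See \citet{Delattre20} for a
survey and \citet{DM25} for recent work on high-frequency data.

When $b_i=\sigma_i=1$, the $V_i$ are deterministic and (\ref{eq:sde}) reduces to a linear mixed model.
For such models \citet{Jiang96} obtains consistent solutions of the restricted likelihood equations
under identifiability and diverging information. In general $V_i$ is random and depends on
$\phi_i$ and $W_i$, so that this theory does not apply. Berry--Esseen bounds for $MLE$'s and
$M$-estimators based on $iid$ data are given by \citet{Pinelis16} and \citet{SZ22}. For model
(\ref{eq:sde}) we know of no earlier necessary and sufficient condition on the design, and of no
earlier rate of normal approximation.

In this article we show that the asymptotic behaviour of the $MLE$ is decided by one condition:
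\begin{itemize}
\item[(D)] $\displaystyle\sum_{i=1}^\infty E_{\theta_0}\left[\min(V_i,1)^2\right]=\infty$.
\end{itemize}
Equivalently, the \emph{effective sample size}
\begin{equation}
B_n=\sum_{i=1}^nE_{\theta_0}\left[\left(\frac{\omega_0^2V_i}{1+\omega_0^2V_i}\right)^2\right]
\label{eq:Bn}
\end{equation}
tends to infinity, however slowly. Let $\underline\omega^2=\inf\{\omega^2:(\mu,\omega^2)\in\Omega\}$,
and suppose first that $\underline\omega>0$, as in the two papers we started from. We prove the following.
\begin{itemize}
\item Under (D) the $MLE$ is strongly consistent, with error $O(\sqrt{\log B_n/B_n})$
(Theorem \ref{th:cons}).
\item The Fisher information is invertible as soon as $B_n>0$. The standardized $MLE$ is within
$C/\sqrt{B_n}$ of the normal law, uniformly over convex sets and over designs (Theorem \ref{th:BE}).
\item If (D) fails, the $MLE$ is not asymptotically normal and no estimator is consistent
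(Theorem \ref{th:main}).
\end{itemize}
We also allow $\underline\omega=0$, and in particular the whole half-plane. Then one more
assumption is needed.
\begin{itemize}
\item[(H3)] $\log R_n=o(B_n)$ almost surely, where
$\displaystyle R_n=\max_{i\leq n}\frac{1+\omega_0^2V_i}{1+\underline\omega^2V_i}$.
\end{itemize}
If $\underline\omega>0$, then $1\leq R_n\leq\omega_0^2/\underline\omega^2$ and (H3) follows from (D).
If $\underline\omega=0$, we shall see that (H3) holds in the set-up of \citet{MB16} and that it cannot
be omitted in general.

Section \ref{sec:prelim} expresses the likelihood through stopped Brownian motions and bounds the
Fisher information. Section \ref{sec:main} proves consistency and asymptotic normality, and
Section \ref{sec:nec} proves necessity and treats particular designs. Section \ref{sec:concl} concludes.

Throughout, $P$ and $E$ refer to $\theta_0$. Unless stated otherwise, $c$ and $C$ are positive absolute
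constants that may change from line to line, and sums run over $i\leq n$. We write $x\asymp y$ for
$cy\leq x\leq Cy$, and $\stackrel{\mathcal L}{\rightarrow}$ for convergence in distribution.
Symmetric matrices are compared as quadratic forms.

\section{Likelihood and Fisher information in the non-$iid$ set-up}
\label{sec:prelim}

\subsection{Reduction to stopped Brownian motions}

We use the coordinates $\vt=(a,s)^T$, where $a=(\mu-\mu_0)/\omega_0$ and $s=\omega^2/\omega_0^2-1$.
The true value is then $\vt=0$. We identify $\Omega$ with its image in these coordinates, write
$\hat\vt=(\hat a,\hat s)^T$ for the $MLE$, and put $\underline s=\underline\omega^2/\omega_0^2-1$. Define
\[
G_i=\frac{\omega_0(U_i-\mu_0V_i)}{1+\omega_0^2V_i},\qquad
J_i=\frac{\omega_0^2V_i}{1+\omega_0^2V_i}\in[0,1).
\]
Since $1+\omega^2V_i=(1+\omega_0^2V_i)(1+sJ_i)$, formula (\ref{eq:lik}) gives
\begin{equation}
\ell_i(\vt):=\log\frac{\lambda(U_i,V_i,\theta)}{\lambda(U_i,V_i,\theta_0)}
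=-\frac12\log(1+sJ_i)+\frac{sG_i^2+2aG_i-a^2J_i}{2(1+sJ_i)},
\label{eq:ell}
\end{equation}
and $1+sJ_i\geq1/R_n$ for $s\geq\underline s$ and $i\leq n$. We define $\ell_i$ on all of $\R^2$ by the
right hand side of (\ref{eq:ell}) if $1+sJ_i>0$, and as $-\infty$ otherwise. Let $L_n=\sum\ell_i$. With
$\gamma_i=(G_i-aJ_i)/(1+sJ_i)$ and $I_i=J_i/(1+sJ_i)$,
\begin{equation}
\nabla\ell_i=\begin{pmatrix}\gamma_i\\ \frac12(\gamma_i^2-I_i)\end{pmatrix},\qquad
-\nabla^2\ell_i=\begin{pmatrix}I_i&\gamma_iI_i\\ \gamma_iI_i&\gamma_i^2I_i-\frac12I_i^2\end{pmatrix}.
\label{eq:deriv}
\end{equation}

The next step is the innovation representation of linear filtering. Let $U_i(t)$, $V_i(t)$, $G_i(t)$
and $J_i(t)$ be defined with $t$ in place of $T_i$. For $\phi_i=0$, $U_i(\cdot)$ is a continuous local
martingale with bracket $V_i(\cdot)$ in the filtration of $X_i$. The density process of $P$ is
$\lambda(U_i(t),V_i(t),\theta_0)$, and $\partial_u\log\lambda=\mu_0+\omega_0G_i(t)$ there. By Girsanov's
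theorem, $\bar U_i(t)=U_i(t)-\int_0^t(\mu_0+\omega_0G_i)\,dV_i$ is a $P$-local martingale with bracket
$V_i(\cdot)$. It\^o's formula gives
\[
dG_i(t)=\frac{\omega_0\,d\bar U_i(t)}{1+\omega_0^2V_i(t)},\qquad\text{so that}\qquad
\langle G_i\rangle(t)=J_i(t).
\]
We apply the Dambis--Dubins--Schwarz theorem \citep[Chapter V]{RY99} to each individual, enlarging the
probability space independently for each. This proves the following lemma.

\begin{lemma}
\label{lem:BM}
Under (H1) there are independent pairs $(\beta_i,J_i)$ such that $\beta_i$ is a standard Brownian
motion in some filtration, $J_i<1$ is a stopping time of that filtration, and $G_i=\beta_i(J_i)$.
\end{lemma}

Let $\beta_i^*=\sup_{u\leq J_i}|\beta_i(u)|$. We shall use the Burkholder--Davis--Gundy inequality in the
form \citep[see][]{BY82}
\begin{equation}
E(\beta_i^*)^p\leq(Cp)^{p/2}\,EJ_i^{p/2},\qquad p\geq2.
\label{eq:BDG}
\end{equation}

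\subsection{Bounds for the Fisher information}

Let $\mathcal I_n$ and $\mathcal J_n$ be the Fisher information matrices of the first $n$ paths at the true
value, for $\theta$ and for $\vt$ respectively. Put
\[
A_n=\sum EJ_i,\qquad B_n=\sum EJ_i^2,\qquad D_n=\sum\sqrt{EJ_i\,EJ_i^2}.
\]
Then $B_n$ agrees with (\ref{eq:Bn}), and $B_n\leq D_n\leq A_n$.

Optional stopping of the first four Hermite martingales gives
\[
EG_i=0,\qquad EG_i^2=EJ_i,\qquad EG_i^3=3EG_iJ_i,\qquad EG_i^4=6EG_i^2J_i-3EJ_i^2;
\]
these identities are due to \citet{DGS13}. By (\ref{eq:deriv}), $\nabla\ell_i(0)$ is centred and
\[
\mathrm{Cov}\,\nabla\ell_i(0)=-E\nabla^2\ell_i(0)=
\begin{pmatrix}EG_i^2&EG_i^3/3\\ EG_i^3/3&EG_i^4/6\end{pmatrix}.
\]
By the Cauchy--Schwarz inequality, the square of the off-diagonal entry is at most $2/3$ times the
product of the diagonal entries. So the matrix lies between $1-\sqrt{2/3}$ and $1+\sqrt{2/3}$ times its
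diagonal part. The fourth identity gives $EG_i^4+3EJ_i^2\leq6(EG_i^4\,EJ_i^2)^{1/2}$, and hence the
classical bounds $(3-\sqrt6)^2EJ_i^2\leq EG_i^4\leq(3+\sqrt6)^2EJ_i^2$ \citep[see][]{Davis76}.
Summing over $i$, we obtain the following.

\begin{lemma}
\label{lem:info}
For every design satisfying (H1),
$\ \frac1{110}\,\diag(A_n,B_n)\leq\mathcal J_n\leq9\,\diag(A_n,B_n)$.
\end{lemma}

The score $\nabla L_n(0)$ equals $\sum\int_0^{J_i}(1,\beta_i)^Td\beta_i$. By the It\^o isometry, the matrix
\[
M_n=\sum\int_0^{J_i}\begin{pmatrix}1&\beta_i(u)\\ \beta_i(u)&\beta_i^2(u)\end{pmatrix}du
\]
has mean $\mathcal J_n$. Let $\mathcal E_n$ be the event on which $M_n\geq\frac1{220}\diag(A_n,B_n)$ and
\begin{equation}
\sum J_i\leq2A_n,\qquad \tfrac12B_n\leq\sum J_i^2\leq2B_n,\qquad
\sum G_i^2J_i\leq7B_n,\qquad \sum|G_i|J_i\leq2D_n .
\label{eq:good}
\end{equation}
We have $EG_i^2J_i\leq(3+\sqrt6)EJ_i^2$ and $E|G_i|J_i\leq(EJ_i\,EJ_i^2)^{1/2}$. Hence $\mathcal E_n$ occurs
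whenever the entries of $M_n$ and the four sums in (\ref{eq:good}) are within $cB_n$ of their means.
In each of these sums the $i$-th term is at most $J_i(1+(\beta_i^*)^2)$ in absolute value, so by
(\ref{eq:BDG}) its variance is at most $CEJ_i^2$. Moreover, with $B_0=0$,
\begin{equation}
p_i:=\frac{EJ_i^2}{(1+B_i)^2}\leq\frac1{1+B_{i-1}}-\frac1{1+B_i},\qquad\text{so that}\qquad
\sum_{i=1}^\infty p_i\leq1 .
\label{eq:p}
\end{equation}
Chebyshev's inequality and Kolmogorov's strong law now give the next lemma.

\begin{lemma}
\label{lem:good}
$P(\mathcal E_n^c)\leq C/B_n$. Under (D), almost surely $\mathcal E_n$ occurs for all large $n$.
\end{lemma}

\section{Consistency and asymptotic normality of $MLE$ under arbitrary designs}
\label{sec:main}

\subsection{Strong consistency of $MLE$}

Under an arbitrary design $L_n$ need not converge after any normalization, and $\Omega$ may be unbounded.
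We therefore bound $L_n$ directly by the method of mixtures of \citet{Robbins70}; see also \citet{DKL04}.
The method rests on the following inequality.

\begin{theorem}[\citealp{Ville39}]
\label{th:ville}
If $(Z_n)_{n\geq0}$ is a nonnegative supermartingale with $Z_0\leq1$, then
$P(\sup_nZ_n\geq x)\leq1/x$ for every $x>0$.
\end{theorem}

Our supermartingale must retain a penalty for large $\omega^2$, whatever the stopping times $J_i$ are.
The next lemma, proved in the Appendix, supplies it.

\begin{lemma}
\label{lem:key}
There is an absolute constant $\kappa>0$ with the following property. For every standard Brownian motion
$\beta$ in a filtration, every finite stopping time $\tau$ and every $y\in\R$,
\[
E\left[(1+\tau^2)^{2\kappa}\exp\left\{-\frac1{16}\int_0^\tau\frac{(\beta(v)-y)^2}{(1+v)^2}\,dv\right\}\right]\leq1 .
\]
\end{lemma}

\subsubsection{Verification of the supermartingale condition}

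Fix $\vt\in\R^2$ and put
\[
f_i(u)=\frac{a+s\beta_i(u)}{1+su},\qquad
\Gamma_i=\int_0^{J_i}\frac{(a+s\beta_i(u))^2}{(1+|s|u)^2}\,du .
\]
On $\{1+sJ_i>0\}$, It\^o's formula applied to (\ref{eq:ell}) gives
$\ell_i=\int_0^{J_i}f_i\,d\beta_i-\frac12\int_0^{J_i}f_i^2du$, and $\Gamma_i\leq\int_0^{J_i}f_i^2du$.
On this event $\exp(\ell_i/2+\Gamma_i/8)$ is therefore at most the stochastic exponential of
$\frac12\int f_i\,d\beta_i$ at time $J_i$. Off the event it is zero. Hence
\begin{equation}
E\exp(\ell_i/2+\Gamma_i/8)\leq1 .
\label{eq:hell}
\end{equation}
(For $s\leq-1$, stop at $\min(J_i,t)$, let $t\uparrow1/|s|$ and use Fatou's lemma.)

For $s\neq0$, apply Lemma \ref{lem:key} with $\beta(v)=|s|^{1/2}\beta_i(v/|s|)$, $\tau=|s|J_i$ and
$y=-a|s|^{1/2}/s$. This gives $E[(1+s^2J_i^2)^{2\kappa}e^{-\Gamma_i/16}]\leq1$, which is trivial for $s=0$.
Together with (\ref{eq:hell}) and the Cauchy--Schwarz inequality, it yields
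\[
E\left[\exp(\ell_i/4+\Gamma_i/32)\,(1+s^2J_i^2)^\kappa\right]\leq1 .
\]
Since $J_i\leq1$, we have $\log(1+s^2J_i^2)\geq J_i^2\log(1+s^2)$ and
$\Gamma_i\geq(1+|s|)^{-2}\int_0^{J_i}(a+s\beta_i)^2du$. It follows that
\[
Z_n(\vt)=\exp\left\{\frac{L_n(\vt)}4+\frac{\vt^TM_n\vt}{32(1+|s|)^2}+\kappa\log(1+s^2)\sum J_i^2\right\}
\]
is a product of $n$ independent nonnegative factors with means at most 1. It is thus a supermartingale.

Let $\Pi$ be a non-random measure on $\R$ of mass at most 1, and put
\[
\xi(\Pi)=\max\left\{1,\ \sup_n\iint Z_n(a,s)\,\Pi(da)\,\frac{ds}{\pi(1+s^2)}\right\}.
\]
By Tonelli's theorem and Theorem \ref{th:ville},
\begin{equation}
P(\xi(\Pi)>x)\leq1/x,\qquad x>0.
\label{eq:xi}
\end{equation}
On $\mathcal E_n$ we have $\log Z_n\geq L_n/4+c\,g_n$ on all of $\R^2$, where
\[
g_n(\vt)=\frac{A_na^2}{(1+|s|)^2}+B_n\log(1+s^2).
\]
We record for later use that
\begin{equation}
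(1+|s|)^2\leq2e^{g_n(\vt)/B_n},\qquad \sqrt{A_n}\,|a|\leq(1+|s|)\sqrt{g_n(\vt)} .
\label{eq:g}
\end{equation}

\subsubsection{A bound for the likelihood on the whole parameter space}

Let $B_n\geq2$, and suppose that for some $w\in(0,1]$
\begin{equation}
\Pi(da)\geq\frac{w\sqrt{A_n}}{\pi(1+A_na^2)}\,da .
\label{eq:prior}
\end{equation}
We work on $\mathcal E_n$ and fix $\vt$ with $s\geq\underline s$. Put
$h=R_nB_n(1+|s|)(1+\sqrt{A_n}|a|)$, and consider the rectangle of points $\vt'=(a',s')^T=\vt+(x,y)^T$ with
\[
|x|\leq h^{-1}A_n^{-1/2},\qquad |y|\leq h^{-2}.
\]
We need three estimates on this rectangle.

First, $1+s'J_i\geq1/(2R_n)$ there. Hence at $\vt'$ we have $I_i\leq2R_nJ_i$ and
$\gamma_i^2I_i\leq16R_n^3(G_i^2J_i+a'^2J_i^2)$. By (\ref{eq:deriv}) and (\ref{eq:good}), at every point of
the rectangle and for every $(x,y)$ as above,
\[
-(x,y)\,\nabla^2L_n\,(x,y)^T\leq\sum I_i(x+\gamma_iy)^2
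\leq8R_nA_nx^2+CR_n^3B_n(1+a^2)y^2\leq C .
\]
The linear term of the Taylor expansion at $\vt$ averages to zero. So the average of $L_n$ over the
rectangle is at least $L_n(\vt)-C$.

Second, $g_n(\vt')\geq g_n(\vt)/8-2$. Indeed, $A_na'^2\geq A_na^2/2-1$ and $1+|s'|\leq2(1+|s|)$, while
$\log(1+s^2)$ is 1-Lipschitz and $B_nh^{-2}\leq1$.

Third, the mixing measure dominates $cw\sqrt{A_n}\,h^{-2}$ times Lebesgue measure on the rectangle, whose
area is $4h^{-3}A_n^{-1/2}$.

These estimates and Jensen's inequality give
\[
\xi(\Pi)\geq c\,w\,h^{-5}\exp\{L_n(\vt)/4+c\,g_n(\vt)\}.
\]
By (\ref{eq:g}), $\log h\leq\log(2R_nB_n)+g_n/B_n+\log(1+\sqrt{g_n})$. When $B_n$ is large, the last two
terms can be absorbed into $c\,g_n$ at the cost of an additive constant.

If instead $\Pi$ is the unit mass $\delta_0$ at zero and $a=0$, the same argument applies with the rectangle
replaced by the segment $x=0$, $|y|\leq h^{-2}$. We have proved the following lemma.

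\begin{lemma}
\label{lem:master}
There are absolute constants $B_*\geq2$, $c$ and $C$ such that, if $B_n\geq B_*$ and $\Pi$ satisfies
(\ref{eq:prior}), then on $\mathcal E_n$, for all $a\in\R$ and $s\geq\underline s$,
\begin{align}
L_n(a,s)&\leq-c\,g_n(a,s)+C\log\{\xi(\Pi)R_nB_n/w\},\label{eq:master}\\
L_n(0,s)&\leq-c\,B_n\log(1+s^2)+C\log\{\xi(\delta_0)R_nB_n\}.\label{eq:slice}
\end{align}
\end{lemma}

\subsubsection{Verification of strong consistency}

For almost sure convergence, one measure $\Pi$ must serve for all $n$. The standard Cauchy law gives
$w=A_n^{-1/2}$. This would require $\log A_n=o(B_n)$, an analogue of the eigenvalue condition of
\citet{LW82}, which (D) does not imply. In linear regression with fixed design, \citet{LRW79} showed that no
such condition is needed. To dispense with it here, we choose $\Pi$ so that $w$ can be small only when
$a$ and $s$ nearly decouple in the likelihood.

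We may discard the individuals with $EJ_i=0$, since $\ell_i=0$ for them. With $p_i$ as in (\ref{eq:p}), let
\[
\Pi(da)=\sum_{i=1}^\infty\frac{p_i\sqrt{A_i}}{\pi(1+A_ia^2)}\,da,\qquad
w_n=\sum_{i=1}^np_i\sqrt{A_i/A_n}\in(0,1].
\]
Then (\ref{eq:prior}) holds for every $n$ with $w=w_n$. By the Cauchy--Schwarz inequality and the bound
$\sum A_i^{-1/2}EJ_i\leq2\sqrt{A_n}$,
\begin{equation}
D_n^2\leq\Big(\sum A_i^{-1/2}EJ_i\Big)\Big(\sum A_i^{1/2}EJ_i^2\Big)\leq2w_nA_n(1+B_n)^2 .
\label{eq:hardy}
\end{equation}

Assume (D) and (H3). Put $K_n=\xi(\Pi)\xi(\delta_0)R_nB_n$ and $\epsilon_n^2=(\log K_n)/B_n$.
By (\ref{eq:xi}) and Lemma \ref{lem:good}, almost surely $K_n\to\infty$, $\epsilon_n\to0$ and
$\mathcal E_n$ occurs eventually. Fix such an outcome and let $n$ be large. Since
$L_n(\hat\vt)\geq L_n(0)=0$, inequality (\ref{eq:master}) gives
\begin{equation}
g_n(\hat\vt)\leq C\log(K_n/w_n).
\label{eq:ghat}
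\end{equation}

\emph{Case 1: $w_n\geq K_n^{-8}$.} Then $g_n(\hat\vt)\leq CB_n\epsilon_n^2$. This gives first
$|\hat s|\leq C\epsilon_n$ and then, as $A_n\geq B_n$, $|\hat a|\leq C\epsilon_n$.

\emph{Case 2: $w_n<K_n^{-8}$.} Then $g_n(\hat\vt)\leq C\log(1/w_n)$. As $B_n$ is large, (\ref{eq:g}) gives
$(1+|\hat s|)^2\leq2w_n^{-1/8}$. By (\ref{eq:g}) and (\ref{eq:hardy}),
\begin{equation}
R_n(1+|\hat s|)\,|\hat a|\,D_n\leq CR_nB_n\,w_n^{3/8}\sqrt{\log(1/w_n)}\leq CK_nw_n^{1/4}\leq C/K_n .
\label{eq:cross}
\end{equation}
Thus, for large $n$, $|\hat a|\leq1/B_n\leq\epsilon_n$, and $(\hat a,0)\in\Omega$ by (H2).
Formula (\ref{eq:ell}) shows that
\[
L_n(a,s)-L_n(a,0)-L_n(0,s)=-\sum\frac{sJ_i(2aG_i-a^2J_i)}{2(1+sJ_i)} .
\]
By (\ref{eq:good}), the right hand side at $\hat\vt$ is at most
$R_n|\hat s|(2|\hat a|D_n+\hat a^2B_n)\leq3R_n|\hat s||\hat a|D_n$. By (\ref{eq:cross}) this is at most 1
for large $n$. Therefore
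\[
0\leq L_n(\hat a,\hat s)-L_n(\hat a,0)\leq L_n(0,\hat s)+1,
\]
and (\ref{eq:slice}) gives $|\hat s|\leq C\epsilon_n$.

In both cases $\|\hat\vt\|\leq C\epsilon_n$. This proves our first theorem.

\begin{theorem}
\label{th:cons}
Assume (H1), (H2) and (D), and, if $\underline\omega=0$, also (H3). Then the $MLE$ is strongly consistent, and
almost surely
\[
\|\hat\theta_n-\theta_0\|=O\left(\sqrt{\frac{\log(R_nB_n)}{B_n}}\right).
\]
\end{theorem}

\subsection{Asymptotic normality of $MLE$}

Let $\Phi$ be the standard normal law on $\R^2$, and let $\mathcal C$ be the class of convex Borel subsets of
$\R^2$. We use Corollary 2.2 of \citet{SZ22}, stated here in dimension two.

\begin{theorem}[\citealp{SZ22}]
\label{th:SZ}
Let $X_1,\ldots,X_n$ be independent, and let $Y$ be an $\R^2$-valued function of them. Let $S=\sum\zeta_i$,
where $\zeta_i$ is a centred function of $X_i$ and $\sum E\zeta_i\zeta_i^T=\Id$. Let $\mathcal O$ be an event,
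let $\Delta\geq\|Y-S\|1_{\mathcal O}$, and let $\Delta^{(i)}$ be independent of $X_i$. Then
\[
\sup_{\mathcal K\in\mathcal C}|P(Y\in\mathcal K)-\Phi(\mathcal K)|
\leq259\sqrt2\sum E\|\zeta_i\|^3+2E(\|S\|\Delta)+2\sum E\big(\|\zeta_i\|\,|\Delta-\Delta^{(i)}|\big)
+P(\mathcal O^c).
\]
\end{theorem}

\subsubsection{Verification of the conditions for the normal approximation}

Choose $r\in(0,1/2]$ with $\{\|\vt\|\leq r\}\subset int(\Omega)$. In this subsection the constants may depend
on $r$. We may assume that $B_n$ exceeds any given constant, since otherwise the bound (\ref{eq:BE}) below
is trivial. Put
\[
Y=\mathcal J_n^{1/2}\hat\vt,\qquad \zeta_i=\mathcal J_n^{-1/2}\nabla\ell_i(0),\qquad
F=\|\nabla^2L_n(0)+\mathcal J_n\|/B_n,
\]
where matrices carry the Frobenius norm. Let $\eta_i$ be the vector formed by $\zeta_i$ and the entries of
$B_n^{-1/2}(\nabla^2\ell_i(0)-E\nabla^2\ell_i(0))$, and let $\Xi=\sum\eta_i$. The $\eta_i$ are independent and
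centred, and $\|\Xi\|^2=\|S\|^2+B_nF^2$.

By Lemma \ref{lem:info}, $\|\zeta_i\|^2\leq110\{G_i^2/A_n+(G_i^2-J_i)^2/B_n\}$. The entries of
$\nabla^2\ell_i(0)$ are bounded by $G_i^2+J_i$. For $p=2,3,4$, inequality (\ref{eq:BDG}) gives
$E|G_i|^p\leq CEJ_i$ and $E(G_i^2+J_i)^p\leq CEJ_i^2$. Hence
\begin{equation}
\sum E\|\eta_i\|^p\leq C\big(A_n^{1-p/2}+B_n^{1-p/2}\big)\leq CB_n^{1-p/2},
\qquad\text{and so}\qquad E\|\Xi\|^4\leq C .
\label{eq:mom}
\end{equation}

The third partial derivatives of $\ell_i$ are $0$, $I_i^2$, $2\gamma_iI_i^2$ and $3\gamma_i^2I_i^2-I_i^3$.
For $\|\vt\|\leq1/2$ they are bounded by $C(J_i^2+G_i^2J_i)$. By (\ref{eq:good}) and Lemma \ref{lem:info},
there is an absolute constant $C_0$ such that, on $\mathcal E_n$,
\begin{equation}
\big\|\mathcal J_n^{-1/2}\nabla^2L_n(\vt)\mathcal J_n^{-1/2}+\Id\big\|\leq C_0(F+\|\vt\|)
\qquad\text{for }\|\vt\|\leq1/2 .
\label{eq:hess}
\end{equation}
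Let $\rho=\min\{r,1/(4C_0)\}$ and $\mathcal O=\mathcal E_n\cap\{F\leq\rho\}\cap\{\|\hat\vt\|\leq\rho\}$.

To bound $P(\mathcal O^c)$, note that $\|\vt\|>\rho$ implies $g_n(\vt)\geq\rho^2B_n/8$; this is seen by
treating $|s|\geq\rho/2$ and $|s|<\rho/2$ separately. Since $n$ is now fixed, we may take for $\Pi$ the Cauchy
law that gives equality in (\ref{eq:prior}) with $w=1$. On $\mathcal E_n\cap\{\xi(\Pi)\leq B_n\}$,
inequality (\ref{eq:master}) gives $g_n(\hat\vt)\leq C\log(R_nB_n^2)$. If moreover $\log R_n\leq cB_n$ with
$c$ small enough, this is less than $\rho^2B_n/8$. Also $P(F>\rho)\leq C/B_n$ by (\ref{eq:mom}).
Together with Lemma \ref{lem:good} and (\ref{eq:xi}), this shows that
\begin{equation}
P(\mathcal O^c)\leq C/B_n+P(\log R_n>cB_n).
\label{eq:Oc}
\end{equation}

On $\mathcal O$ the $MLE$ is an interior point, so that
$\nabla L_n(0)=-\int_0^1\nabla^2L_n(t\hat\vt)\hat\vt\,dt$. By (\ref{eq:hess}),
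\[
\|Y-S\|\leq C_0(F+\|\hat\vt\|)\|Y\|\leq\|Y\|/2 .
\]
Hence $\|Y\|\leq2\|S\|$ and $\|\hat\vt\|\leq CB_n^{-1/2}\|S\|$. Substituting these bounds in the middle term gives
\[
\|Y-S\|1_{\mathcal O}\leq\Delta:=C_1B_n^{-1/2}\|\Xi\|^2
\]
for a suitable constant $C_1$. Put $\Delta^{(i)}=C_1B_n^{-1/2}\|\Xi-\eta_i\|^2$, which is independent of $X_i$.
By (\ref{eq:mom}), both $\sum E\|\zeta_i\|^3$ and $E(\|S\|\Delta)$ are at most $CB_n^{-1/2}$, and
\[
\sum E\big(\|\zeta_i\|\,|\Delta-\Delta^{(i)}|\big)
\leq C_1B_n^{-1/2}\sum\left(2E\|\eta_i\|^2\,E\|\Xi-\eta_i\|+E\|\eta_i\|^3\right)\leq CB_n^{-1/2}.
\]

Finally, $\mathcal J_n=\Lambda\mathcal I_n\Lambda$ with $\Lambda=\diag(\omega_0,\omega_0^2)$. So
$\mathcal I_n^{1/2}(\hat\theta_n-\theta_0)$ is the image of $Y$ under the non-random orthogonal matrix
$\mathcal I_n^{1/2}\Lambda\mathcal J_n^{-1/2}$, which preserves $\mathcal C$ and $\Phi$.
Theorem \ref{th:SZ} and (\ref{eq:Oc}) now give our second theorem.

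\begin{theorem}
\label{th:BE}
Assume (H1) and (H2). For every design and every $n$ with $B_n>0$, the matrix $\mathcal I_n$ is invertible and
\begin{equation}
\sup_{\mathcal K\in\mathcal C}\left|P\left(\mathcal I_n^{1/2}(\hat\theta_n-\theta_0)\in\mathcal K\right)
-\Phi(\mathcal K)\right|\leq\frac C{\sqrt{B_n}}+P(\log R_n>cB_n),
\label{eq:BE}
\end{equation}
where $c$ and $C$ depend only on $r$. If $\underline\omega>0$, the last term can be omitted, with $C$ depending
only on $r$ and $\omega_0/\underline\omega$. In particular, under the assumptions of Theorem \ref{th:cons},
\begin{equation}
\mathcal I_n^{1/2}(\hat\theta_n-\theta_0)\stackrel{\mathcal L}{\rightarrow}N(0,\Id).
\label{eq:CLT}
\end{equation}
\end{theorem}

The matrix $\mathcal I_n$ is rarely available in closed form. Let $\hat{\mathcal I}_n$ be the observed
information at $\hat\theta_n$. Under the assumptions of Theorem \ref{th:cons}, (\ref{eq:hess}) and
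(\ref{eq:CLT}) give
$(\hat\theta_n-\theta_0)^T\hat{\mathcal I}_n(\hat\theta_n-\theta_0)\stackrel{\mathcal L}{\rightarrow}\chi^2_2$.
The usual Wald regions are therefore asymptotically valid.

\section{Necessity of the design condition}
\label{sec:nec}

\subsection{Equivalent forms of the condition}

The variables $\min(V_i,1)^2$ are independent and lie in $[0,1]$. By the three-series theorem, (D) holds if
and only if $\sum_{i\geq1}\min(V_i,1)^2=\infty$ almost surely.

Although the law of $V_i$ depends on $\theta$, condition (D) does not. To see this, let $|a|\leq1$ and
$|s|\leq\delta\leq1/2$. Then $e^{\ell_i}\leq\sqrt2\exp(\delta G_i^2+2|G_i|)\leq C_\delta\exp(2\delta G_i^2)$.
Splitting according to whether $|G_i|\leq1$, and using (\ref{eq:BDG}) and $J_i\leq1$, we get
\[
E_\theta J_i^2=E\big(e^{\ell_i}J_i^2\big)
\leq C_\delta\left\{e\,EJ_i^2+E\big(G_i^4e^{2\delta G_i^2}\big)\right\}
\leq C_\delta\left\{e+\sum_{k=0}^\infty\frac{(2\delta)^k\{C(2k+4)\}^{k+2}}{k!}\right\}EJ_i^2 .
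\]
The series converges for a small absolute $\delta$. So if (D) fails at $\theta_0$, it fails at every $\theta$
with $|\mu-\mu_0|\leq\omega_0$ and $|\omega^2/\omega_0^2-1|\leq\delta$. Finitely many such steps reach any point
of $\R\times(0,\infty)$.

\subsection{Failure of consistency and of asymptotic normality}

Suppose that (D) fails, so that $B_\infty=\lim B_n<\infty$. We argue as in the dichotomy of
\citet{Kakutani48}. Choose $s>0$ with $\theta_1=(\mu_0,(1+s)\omega_0^2)\in int(\Omega)$. By (\ref{eq:ell}),
\[
\left|\ell_i(0,s)-\tfrac s2(G_i^2-J_i)\right|\leq s^2(J_i^2+G_i^2J_i).
\]
The right hand sides have summable expectations. The variables $G_i^2-J_i$ are independent and centred, with
summable variances. Hence $L_n(0,s)$ converges almost surely to a finite limit $L_\infty$.

Let $\tilde\theta_n$ be any estimator that is weakly consistent at $\theta_0$, and let
$\mathcal F_n=\{\|\tilde\theta_n-\theta_0\|<\|\theta_1-\theta_0\|/2\}$. By Fatou's lemma for convergence in
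probability,
\[
\liminf_nP_{\theta_1}(\mathcal F_n)=\liminf_nE\big(e^{L_n(0,s)}1_{\mathcal F_n}\big)\geq Ee^{L_\infty}>0 .
\]
Thus $\tilde\theta_n$ is not consistent at $\theta_1$.

Next we show that (\ref{eq:CLT}) fails. This is clear if $B_\infty=0$, for then $\mathcal I_n=0$. Otherwise,
for large $n$, $\hat s=v_n^TY$ with $v_n=\mathcal J_n^{-1/2}(0,1)^T$, and $\|v_n\|^2\geq1/(9B_\infty)$ by
Lemma \ref{lem:info}. Since $\hat s\geq-1$, there are non-random unit vectors $u_n$ such that
\[
u_n^T\mathcal I_n^{1/2}(\hat\theta_n-\theta_0)\geq-3\sqrt{B_\infty}.
\]
Along a subsequence on which $u_n$ converges, this contradicts (\ref{eq:CLT}).

Combining these facts with Theorems \ref{th:cons} and \ref{th:BE}, we arrive at the main result.

\begin{theorem}
\label{th:main}
Assume (H1), and let $\Omega$ be closed, with nonempty interior and $\underline\omega>0$. The following
statements are equivalent.
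\begin{enumerate}
\item[(a)] Condition (D) holds at one, equivalently at every, $\theta_0\in int(\Omega)$.
\item[(b)] $\sum_{i\geq1}\min(V_i,1)^2=\infty$ almost surely under one, equivalently under every,
$\theta_0\in int(\Omega)$.
\item[(c)] The $MLE$ is strongly consistent at every $\theta_0\in int(\Omega)$.
\item[(d)] The $MLE$ satisfies (\ref{eq:CLT}) at one, equivalently at every, $\theta_0\in int(\Omega)$.
\item[(e)] Some estimator is weakly consistent at every $\theta_0\in int(\Omega)$.
\end{enumerate}
\end{theorem}

\subsection{Particular designs}

In this subsection the constants may depend on the model and on $\theta_0$, but not on $i$ or $n$.

\subsubsection{Convergent designs}

In the set-up of \citet{MB16}, $\mathcal I_n/n$ converges to an invertible matrix. Lemma \ref{lem:info} then
gives $B_n\asymp n$. So Theorems \ref{th:cons} and \ref{th:BE} contain their Theorems 7 and 8. They add almost
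sure convergence at rate $\sqrt{\log n/n}$ and a normal approximation with error $O(n^{-1/2})$.

These conclusions persist for $\Omega=\R\times[0,\infty)$. Indeed, $\sup_iEV_i<\infty$ in that set-up. By
Markov's inequality and the Borel--Cantelli lemma, $\log R_n=O(\log n)$ almost surely, which gives (H3).
Markov's inequality also bounds the last term of (\ref{eq:BE}) by $Cne^{-cn}$.

\subsubsection{Arbitrary time horizons}

Let $b_i=b$ and $\sigma_i=\sigma$, and let all $x^i$ lie in a compact set $\mathfrak X$ on which $b\sigma$ has no
zero. Choose $\epsilon>0$ such that $c\leq b^2/\sigma^2\leq C$ within distance $\epsilon$ of $\mathfrak X$. Let
$\tau_i$ be the first time at which $|X_i-x^i|=\epsilon$, the solution being continued beyond $T_i$ if necessary.
The coefficients are bounded up to $\tau_i$, so for $t\leq1$
\[
P(\tau_i\leq t)\leq\epsilon^{-4}E|X_i(\min(t,\tau_i))-x^i|^4\leq C(t^4E\phi_i^4+t^2)\leq Ct^2 .
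\]
Fix $t_0\in(0,1]$ with $Ct_0^2\leq1/2$. We have
\[
c\min(T_i,t_0)1_{\{\tau_i>t_0\}}\leq\min(V_i,1)\leq CT_i+1_{\{\tau_i\leq T_i\}}.
\]
It follows that $A_n\asymp\sum\min(T_i,1)$ and $B_n\asymp\sum\min(T_i,1)^2$.

\begin{corollary}
For these designs, the statements of Theorem \ref{th:main} hold if and only if
$\sum_{i\geq1}\min(T_i,1)^2=\infty$.
\end{corollary}

For $T_i=i^{-\alpha}$ the condition is $\alpha\leq1/2$. At $\alpha=1/2$, Lemma \ref{lem:info} and
(\ref{eq:CLT}) show that the errors of the estimators of $\mu$ and $\omega^2$ have exact orders $n^{-1/4}$ and
$(\log n)^{-1/2}$ in probability.

\subsubsection{Sharpness of the rate and the role of (H3)}

Let $b_i=\sigma_i=1$, $x^i=0$ and $\Omega=\R\times[0,\infty)$. Then $V_i=T_i$, and the variables
$Y_i=U_i/T_i$ are independent $N(\mu_0,\omega_0^2+1/T_i)$.

First let $T_i=1$. Then $B_n\asymp n$, $R_n$ is constant, and
$\hat\omega_n^2=\max\{0,n^{-1}\sum(Y_i-\bar Y)^2-1\}$. The median of $\chi^2_{n-1}$ is less than $n-1$, and
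its density on $[n-1,n]$ is at least $cn^{-1/2}$. Hence
\[
P(\hat\omega_n^2\leq\omega_0^2)=P(\chi^2_{n-1}\leq n)\geq\tfrac12+cn^{-1/2},
\]
whereas the normal approximation gives $1/2$. So the order $B_n^{-1/2}$ in (\ref{eq:BE}) cannot be improved
in general.

Next let $T_1=1$ and $T_n=\exp(n^2\sum_{i<n}T_i)$. Again $B_n\asymp n$, so (D) holds. Up to a term free of
$\theta$, twice the log-likelihood is
\[
-\sum\log(1+\omega^2T_i)-\sum\frac{T_i(Y_i-\mu)^2}{1+\omega^2T_i}.
\]
For $\omega^2\geq\epsilon>0$ this is at most $-n^2\sum_{i<n}T_i-\log\epsilon$. At $(\mu,\omega^2)=(Y_n,0)$ it is
$O_P(\sum_{i<n}T_i)$. Hence $\hat\omega_n^2\to0$ in probability, and (H3) cannot be omitted from
Theorem \ref{th:cons}.

If no lower bound for $\omega^2$ is known, this failure can be avoided by maximizing over
$\R\times[\underline\omega_n^2,\infty)$, where $\underline\omega_n^{-2}=1+\sum\min(V_i,1)^2$. Assume (D) and let
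$n$ be large. On $\mathcal E_n$ we have $\underline\omega_n^{-2}\asymp B_n$. So this set contains
$\{\|\vt\|\leq1/2\}$ in its interior, and the corresponding $R_n$ is at most $CB_n$. The deduction of
Lemma \ref{lem:master} from the definition of $\xi(\Pi)$ is pathwise, and so it allows a random
$\underline s$. The proofs of Theorems \ref{th:cons} and \ref{th:BE} therefore apply to this estimator. Under
(H1) and (D) alone, for every $\omega_0>0$, it is strongly consistent and satisfies (\ref{eq:BE}) without the
last term.

\section{Summary and conclusion}
\label{sec:concl}

For $SDE$'s with a Gaussian random effect multiplying the drift, \citet{MB16} obtained weak consistency and
asymptotic normality of the $MLE$ for convergent designs and compact parameter spaces. We have determined
exactly which designs allow these conclusions when the variance is bounded away from zero: they are the
designs for which $\sum_i\min(V_i,1)^2$ diverges. For all of them the $MLE$ is strongly consistent, and its
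normal approximation has error $O(B_n^{-1/2})$ with a constant free of the design. For all other designs no
consistent estimator exists.

The results are confined to a scalar random effect and to $\omega_0>0$. When the parameter space reaches
$\omega=0$, we have shown that (H3) is sufficient under (D) and that it cannot be dropped, but we do not claim that it is
necessary.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Write $\Gamma=\int_0^\tau(\beta(v)-y)^2(1+v)^{-2}dv$ and $m=E[\min(\tau,1)^2]$. For $u>0$ let
\[
Q(u)=u^{-2}\min_{z\in\R}\int_u^{2u}(\beta(v)-z)^2dv .
\]
This variable depends only on the increments of $\beta$ over $[u,2u]$, so it is independent of the past at
time $u$. By scaling it has the law of $Q(1)$, which is almost surely positive. If $\tau\geq2u$, the interval
$[u,2u]$ contributes at least $\min(u,1)^2Q(u)/9$ to $\Gamma$.

\emph{Step 1.} We use a distribution function argument in the manner of \citet{BG70}. Choose
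$\epsilon\in(0,1)$ with $P(Q(1)\leq9\epsilon)\leq1/8$. For $0<u\leq1$,
\[
P(\tau>2u)\leq P(\Gamma>\epsilon u^2)+P(\tau>u,\ Q(u)\leq9\epsilon)
\leq P(\Gamma>\epsilon u^2)+\tfrac18P(\tau>u).
\]
Integrating against $2u\,du$ over $(0,1)$ gives
\[
m/4\leq E[\min(\tau/2,1)^2]\leq E\min(\Gamma/\epsilon,1)+m/8 .
\]
Thus $E\min(\Gamma,1)\geq\epsilon m/8$. Since $1-e^{-x/16}\geq\min(x,1)/17$ for $x\geq0$,
\begin{equation}
Ee^{-\Gamma/16}\leq1-c_2m,\qquad c_2=\epsilon/136 .
\tag{A.1}
\end{equation}

\emph{Step 2.} Let $q=Ee^{-Q(1)/144}<1$, and choose $\delta\in(0,1)$ with $4^\delta q<1$. On $\{\tau\leq1\}$
we have $(1+\tau^2)^\delta-1\leq\tau^2$. On $\{2^k<\tau\leq2^{k+1}\}$, for $k\geq0$, we have
$\Gamma\geq\frac19\sum_{0\leq j<k}Q(2^j)$. The variables $Q(2^j)$, $j\geq0$, are independent of each other and
of the event $\{\tau>1\}$, whose probability is at most $m$. Therefore
\begin{equation}
E\left[e^{-\Gamma/16}\{(1+\tau^2)^\delta-1\}\right]
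\leq m+P(\tau>1)\sum_{k=0}^\infty(1+4^{k+1})^\delta q^k\leq C_2m,
\tag{A.2}
\end{equation}
with an absolute constant $C_2\geq1$.

\emph{Step 3.} Let $\nu=c_2/C_2\in(0,1)$. By concavity, $x^\nu\leq1+\nu(x-1)$ for $x>0$. Taking
$x=(1+\tau^2)^\delta$ and using (A.1) and (A.2), we obtain
\[
E\left[e^{-\Gamma/16}(1+\tau^2)^{\nu\delta}\right]\leq1-c_2m+\nu C_2m=1 .
\]
The lemma follows with $\kappa=\nu\delta/2$.
\end{proof}

\end{document}
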